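\documentclass[notitlepage]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{When Bachet's game with lottery moves becomes fair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bachet's game with lottery moves, two players alternately pick a lottery over $\{1,\ldots,m\}$ from a compact set $K$ and remove the drawn number of objects from a pile. Dagaev and Schurov proved that the first player's winning probability tends to $1/2$ as the pile grows, provided that $K$ contains no pure move and every number $1,\ldots,m$ can be drawn. We show that, under the second assumption, the only exception is a set containing \emph{all} pure moves. For $m\ge3$ we find, up to an absolute factor, the worst exponent of convergence in terms of $m$ and the parameter that quantifies this assumption. For arbitrary compact $K$ we give a necessary and sufficient condition for convergence. It disproves the conjecture that the second assumption is redundant. We also show that without this assumption convergence is undecidable, even for finite sets of rational lotteries with no pure moves.

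\bigskip
\noindent\textbf{Keywords}: game theory; Bachet's game; lotteries; rate of convergence; undecidability.
\end{abstract}

\section{Introduction and main results}

In Bachet's game~\cite{Bachet}, a one-pile relative of Nim~\cite{Bouton}, each move removes between $1$ and $m$ objects, and the winner is determined by the size of the pile modulo $m+1$. Dagaev and Schurov~\cite{DS} asked whether such an advantage survives when the players have only partial control over their moves. Their model is as follows.

\textbf{Bachet's game with lottery moves} (BGLM). Let $m\ge2$, let $S_m$ be the simplex of probability distributions on $\{1,\ldots,m\}$, and let $K\subset S_m$ be non-empty and compact. The pile initially has $n$ objects. On each turn, the player to move selects $\bpi\in K$, a number is drawn according to $\bpi$, and this number is subtracted from the size of the pile. Whoever makes the size zero or negative loses.

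By backward induction, subgame perfect equilibria exist, and in all of them the first player wins with the same probability $p_n$, see~\cite[Section~2.1]{DS}. It is given by
\begin{equation}\label{eq:p}
p_n=1-\min_{\bpi\in K}\sum_{i=1}^m\pi_ip_{n-i},\qquad n\ge1,
\end{equation}
where $p_s=1$ for $s\le0$. We call these initial values the \emph{standard ending}. We also allow an arbitrary \emph{ending} $(p_{1-m},\ldots,p_0)\in[0,1]^m$, meaning that a player who brings the pile to size $s\le0$ loses with probability $p_s$. Denote by $\be_i$ the \emph{pure move} that removes $i$ objects with certainty, and put
\[
\eta=\max_{1\le i\le m}\max_{\bpi\in K}\pi_i,\qquad
\nu=\min_{1\le i\le m}\max_{\bpi\in K}\pi_i .
\]
The main theorem of~\cite{DS} states that, for the standard ending, $p_n\to1/2$ if $\eta<1$ and $\nu>0$. It is conjectured there that $\eta<1$ alone suffices.

Our first result removes the assumption $\eta<1$, apart from one unavoidable exception. Note that $\nu=1$ if and only if $K$ contains all $m$ pure moves.

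\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item[(a)] If $0<\nu<1$, then for every ending and all $n\ge1$,
\begin{equation}\label{eq:rate}
\left|p_n-\frac12\right|\le\frac12(1-\kappa)^{\lfloor n/(3m+1)\rfloor},
\qquad \kappa=\nu\max\{2\nu(1-\nu),\,1-\eta\}.
\end{equation}
If $\nu=1$ and the ending is standard, then $p_n$ has no limit.
\item[(b)] Let $m\ge3$, $0<\nu<1$, and let the ending be standard. Denote by $\gamma(m,\nu)$ the infimum of $\liminf_{n\to\infty}\left(-\frac1n\ln|p_n-\frac12|\right)$ over all compact $K\subset S_m$ with this value of $\nu$. Then
\[
\frac{\nu^2(1-\nu)}{2m}\le\gamma(m,\nu)\le\frac{24\,\nu^2(1-\nu)}{m}.
\]
\end{enumerate}
\end{theorem}

Next we drop both assumptions. Let $A=\bigcup_{\bpi\in K}\supp\bpi$ be the set of numbers that can be drawn, and let $W_k=\{k-m+1,\ldots,k\}$. A \emph{trap} is a non-empty periodic set $P\subset\Z$ such that, with $N=P-A=\{j-a: j\in P,\ a\in A\}$,
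\begin{enumerate}
\item[(T1)] $P\cap N=\varnothing$;
\item[(T2)] for every $n\in N$ there is $\bpi\in K$ with $n-\supp\bpi\subset P$.
\end{enumerate}
Thus a player who moves from $P$ can be sent back to $P$ with certainty. We say that the trap \emph{closes at} $k\ge0$ if $p_j<1/2$ for all $j\in P\cap W_k$ and $p_j>1/2$ for all $j\in N\cap W_k$.

\begin{theorem}\label{thm:trap}
Let $K\subset S_m$ be any non-empty compact set.
\begin{enumerate}
\item[(a)] Fix any ending, for instance the standard one. If some trap closes at some $k$, then $p_n$ has no limit. Otherwise $p_n\to1/2$.
\item[(b)] We have $p_n\to1/2$ for every ending if and only if $K$ has no trap. In this case the convergence is exponentially fast, uniformly in the ending.
\end{enumerate}
\end{theorem}

The existence of a trap depends only on the supports of the lotteries. Conditions (T1) and (T2) are restrictions on stretches of $2m+1$ consecutive integers, so it can be checked by looking for a cycle in a finite graph. The following explicit cases allow $\nu=0$.

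\begin{corollary}\label{cor:explicit}
For every ending, $p_n\to1/2$ exponentially fast if
\begin{enumerate}
\item[(i)] $\eta<1$ and $A$ consists of consecutive integers, or
\item[(ii)] some number belongs to the support of every lottery in $K$, and $A/\gcd A$ contains an even number.
\end{enumerate}
If all lotteries in $K$ have the same support and the ending is standard, then $p_n\to1/2$ if and only if $A/\gcd A$ contains an even number.
\end{corollary}

\begin{example*}
The conjecture of~\cite{DS} is false. For $K=\{\frac12(\be_1+\be_3)\}$ and the standard ending, $(p_3,p_4,p_5)=(\frac14,\frac78,\frac5{16})$, so the trap $1+2\Z$ closes at $5$. Parity is not the only obstacle. For $K=\{\frac12(\be_1+\be_4),\frac12(\be_2+\be_5)\}$ we get
\[
(p_1,\ldots,p_8)=\left(0,\tfrac12,\tfrac12,\tfrac14,\tfrac78,\tfrac78,\tfrac5{16},\tfrac{23}{32}\right),
\]
so the trap $1+3\Z$ closes at $8$. In both cases $\eta=1/2$ and $p_n$ has no limit.
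\end{example*}

Unlike part (b) of Theorem~\ref{thm:trap}, part (a) is not a finite test. Our last result shows that no finite test exists.

\begin{theorem}\label{thm:undec}
No algorithm decides, given $m$ and a finite set $K\subset S_m$ of rational lotteries with $\eta<1$, whether $p_n\to1/2$ for the standard ending.
\end{theorem}

\begin{remark}
The lotteries may be read as mistakes. Theorem~\ref{thm:rate} then says that if every number can be drawn, a single move that cannot be made reliably is enough to make long games fair. The contraction factor obtained in~\cite{DS} for $3m$ objects is at least $\eta/(2-\eta)$, so it degenerates as $\eta\to1$, whereas~\eqref{eq:rate} does not. Optimality is claimed only in terms of $m$ and $\nu$. We do not determine the best joint dependence on $\nu$ and $\eta$.
\end{remark}

\begin{remark}
Apart from~\cite{DS}, the closest work is that of Capitelli and Somma~\cite{CS}. There the players make no decisions and the move is uniform over the legal elements of a finite set $A$, so the recurrence is linear. For $\gcd A=1$ they prove convergence when $A$ contains an even number, and divergence when $A$ consists of two odd numbers. Thus the parity obstacle already appears in their work, with a different ending, and case (ii) of Corollary~\ref{cor:explicit} contains their convergence theorem. Other models of unreliable moves are studied in~\cite{CP,SX}.
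\end{remark}

\begin{remark}
Undecidability is known for subtraction games on several piles~\cite{LW} and for stability of saturated linear systems~\cite{BBKT}. Arithmetic computations are encoded in value iteration in~\cite{BKNPS}. In Theorem~\ref{thm:undec} the computation has to be carried by one pile, with the same lotteries at every position and with prescribed initial values.
\end{remark}

\section{Proofs of the main results}

\subsection{Notation and outline}

Put $x_n=2p_n-1$, and call $v_n(\bpi)=-\sum_i\pi_ix_{n-i}$ the \emph{value} of the lottery $\bpi$ at position $n$. Then~\eqref{eq:p} becomes
\begin{equation}\label{eq:x}
x_n=\max_{\bpi\in K}v_n(\bpi),\qquad n\ge1.
\end{equation}
This recurrence is positively homogeneous and invariant under shifts of the index. Let $M_k=\max_{j\in W_k}|x_j|$. Since $-x_n$ is an average of the preceding $m$ terms,
\begin{equation}\label{eq:mono}
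x_n\le\max_{1\le i\le m}(-x_{n-i}),\qquad 1\ge M_0\ge M_1\ge M_2\ge\cdots.
\end{equation}

We take from~\cite{DS} the observations~\eqref{eq:mono} and the plan of proving a drop in $M_k$ at losing positions first. A position $n$ with $x_n$ close to $-M_k$ is preceded by $m$ strongly winning positions, which forces $n-m-1$ to be strongly losing. The new step is to repeat this argument at $n-m-1$. That position turns out to be the only losing one within distance $m$, so each of the next $m$ positions has to hit it almost surely. This is impossible when $\nu<1$.

For Theorem~\ref{thm:trap} we pass to a limit of shifts of $(x_n)$ and look at the set where its minimum is attained, as in the Erd\H{o}s--Feller--Pollard proof of the renewal theorem~\cite{EFP}. For Theorem~\ref{thm:undec} we make $(x_n)$ simulate a machine on a geometrically shrinking scale. If the machine halts, one losing position is displaced by one object, and this closes a trap.

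\subsection{Limit behaviour when every number can be drawn}

\subsubsection{The drop at losing positions}

\begin{lemma}[Drop lemma]\label{lem:drop}
Let $0<\nu<1$, $k\ge0$ and $n\ge k+m+2$. Then $x_n\ge-(1-\kappa)M_k$.
\end{lemma}

\begin{proof}
The case $M_k=0$ is trivial, so by homogeneity let $M_k=1$. Then $|x_j|\le1$ for all $j>k-m$. For $l>k$ and $g\ge0$,
\begin{equation}\label{eq:back}
x_l\le-1+\nu g\quad\Longrightarrow\quad x_{l-i}\ge1-g\ \text{ for } i=1,\ldots,m.
\end{equation}
Indeed, choosing $\bpi\in K$ with $\pi_i\ge\nu$, we get
\[
1-\nu g\le-x_l\le\sum_j\pi_jx_{l-j}\le1-\nu(1-x_{l-i}).
\]

Write $x_n=-1+\nu g$. We have to show that $g\ge1-\eta$ and $g\ge2\nu(1-\nu)$, so we may assume $g<1$. Put $l=n-m-1>k$. By~\eqref{eq:back} applied at $n$,
\begin{equation}\label{eq:run}
x_{l+1},\ldots,x_{l+m}\ge1-g>0.
\end{equation}
If $\bpi$ is optimal at $l+m$, it follows that $1-g\le x_{l+m}\le-\pi_mx_l$. Hence $1-g\le\pi_m\le\eta$, which is the first required inequality, and also $x_l\le-1+g$.

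For the second inequality we may assume $g\le2\nu$. Applying~\eqref{eq:back} at $l$ and using~\eqref{eq:run}, we obtain
\[
x_j\ge1-g/\nu\ge-1\qquad\text{whenever } 0<|j-l|\le m.
\]
By the definition of $\nu$, there is $i$ such that $\pi_i\le\nu$ for all $\bpi\in K$. From position $l+i$, every lottery leads to $l$ with probability at most $\nu$. Therefore
\[
1-g\le x_{l+i}\le\nu-(1-\nu)\left(1-\frac g\nu\right)=2\nu-1+\frac g\nu-g,
\]
that is, $g\ge2\nu(1-\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Let $0<\nu<1$. By Lemma~\ref{lem:drop} and~\eqref{eq:mono}, $|x_n|\le(1-\kappa)M_k$ for $n\ge k+2m+2$. Thus $M_{k+3m+1}\le(1-\kappa)M_k$, and~\eqref{eq:rate} follows by iteration.

If $\nu=1$, then $x_n=\max_i(-x_{n-i})$. For the standard ending this gives $x_n=-1$ when $n\equiv1\pmod{m+1}$ and $x_n=1$ for all other $n\ge1$.
\end{proof}

\subsubsection{Worst case examples}

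\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Part (a) gives $\gamma(m,\nu)\ge2\nu^2(1-\nu)/(3m+1)$, which implies the lower bound. For the upper bound we use two families, each with the prescribed value of $\nu$.

\paragraph{Case 1: $\nu\le1/2$.} Let $K=\{\be_2,\ldots,\be_m,\ \nu\be_1+(1-\nu)\be_m\}$. Suppose that for some $n\ge1$ and $a>0$,
\begin{equation}\label{eq:pair}
x_n\le-a,\qquad x_{n+1}\le-(1-2\nu)a.
\end{equation}
This is true for $n=1$, $a=1$. Pure moves give $x_{n+r}\ge a$ for $2\le r\le m$, and $x_{n+m+1}\ge(1-2\nu)a$.

At $n'=n+m+2$, the pure moves have values at most $-a$, and the mixed lottery has value at most
\[
-\nu(1-2\nu)a-(1-\nu)a=-(1-2\nu^2)a.
\]
At $n'+1$, the pure moves have values at most $-(1-2\nu)a$. Since $\be_{m-1}\in K$, we have $x_{n'}\ge-x_{n+3}$, so the value of the mixed lottery at $n'+1$ is
\[
-\nu x_{n'}-(1-\nu)x_{n+3}\le-(1-2\nu)x_{n+3}\le-(1-2\nu)a.
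\]
Hence~\eqref{eq:pair} holds with $n'$ and $(1-2\nu^2)a$ in place of $n$ and $a$. By induction,
\[
m\gamma(m,\nu)\le-\ln(1-2\nu^2)\le4\nu^2\le8\nu^2(1-\nu).
\]

\paragraph{Case 2: $\nu>1/2$.} Let $K=\{\nu\be_i+(1-\nu)\be_1:1\le i\le m\}$. Define $y_1=1$ and $y_r=\nu-(1-\nu)y_{r-1}$. Then $0<2\nu-1\le y_r\le\nu$ for $r\ge2$, and so $y_m\ge\nu^2$ because $m\ge3$.

Suppose that $x_n=-a<0$ and that the preceding $m-1$ terms are non-negative, as is true for $n=1$. Then $x_{n+1}=a$. Inductively, $x_{n+r}=ay_r$ for $2\le r\le m$: the lottery with $i=r$ has this value, and the others cannot lead to $n$ and have non-positive values. Consequently,
\[
-x_{n+m+1}\ge\bigl(\nu(2\nu-1)+(1-\nu)\nu^2\bigr)a
=\bigl(\nu^3+\nu(2\nu-1)(1-\nu)\bigr)a\ge\nu^3a,
\]
and the argument can be repeated at $n+m+1$. Thus
\[
m\gamma(m,\nu)\le-3\ln\nu\le3(1-\nu)/\nu\le24\nu^2(1-\nu).\qedhere
\]
\end{proof}

\subsection{Limit behaviour for arbitrary lotteries}

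\subsubsection{Traps and divergence}

\begin{lemma}\label{lem:closed}
If a trap closes at some $k$, then $x_n$ has no limit.
\end{lemma}

\begin{proof}
Choose $c>0$ such that $x_j\le-c$ on $P\cap W_k$ and $x_j\ge c$ on $N\cap W_k$. These inequalities extend by induction to all larger elements of $P$ and $N$, because from $P$ every lottery leads into $N$, and from $N$ some lottery leads into $P$. Both sets are unbounded above.
\end{proof}

\begin{lemma}\label{lem:closes}
If $x_n\not\to0$, then some trap closes.
\end{lemma}

\begin{proof}
By~\eqref{eq:mono}, $M_k$ decreases to some $M>0$. A diagonal argument gives $k_i\to\infty$ such that $y_j=\lim_i x_{k_i+j}$ exists for every $j\in\Z$. The sequence $(y_j)$ satisfies~\eqref{eq:x} on all of $\Z$, and $\max_{j\in W_k}|y_j|=M$ for every $k\in\Z$.

Let $P_0=\{j:y_j=-M\}$. If $j\in P_0$, then $\sum_s\pi_sy_{j-s}\ge M$ for every $\bpi\in K$, so $y=M$ on $j-A$. If $y_j=M$, then $j-\supp\bpi\subset P_0$ for a lottery $\bpi$ optimal at $j$. It follows that $P_0$ is non-empty, is unbounded below, and satisfies (T1) and (T2).

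It remains to make this set periodic. By the pigeonhole principle, there are $k<k'$ in $P_0$ such that $d=k'-k\ge m$ and
\[
\bigl(P_0\cap(k-2m,k]\bigr)+d=P_0\cap(k'-2m,k'].
\]
Let $P$ be the $d$-periodic set that agrees with $P_0$ on $(k,k']$. By the displayed identity, it agrees with $P_0$ on $(k-2m,k']$. The requirements that (T1) and (T2) place on an element $j\in P$ and on the set $j-A$ involve only $P\cap[j-2m,j]$. They therefore hold for $j\in P\cap(k,k']$, and by periodicity $P$ is a trap.

We have $y=-M$ on $P\cap W_k$. If $j\in(P-A)\cap W_k$, then $j+s\in P$ for some $s\in A$, and $k-m<j+s\le k'$. Hence $j+s\in P_0$ and $y_j=M$. So for large $i$ the trap $P+k_i$ closes at $k+k_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Part (a) is the combination of Lemmas~\ref{lem:closed} and~\ref{lem:closes}.

If $P$ is a trap, take the ending with $p_s=0$ for $s\in P$ and $p_s=1$ otherwise. Then $P$ closes at $0$, and $p_n$ has no limit. If there is no trap, then by (a) the quantities $M_k$ decrease to $0$ for every ending. They are continuous functions of the ending, so by Dini's theorem there is $\ell\ge1$ such that $M_\ell\le1/2$ for all endings. Homogeneity and shift invariance now give $M_{k+\ell}\le M_k/2$ for all $k\ge0$.
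\end{proof}

\subsubsection{Explicit conditions}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
In cases (i) and (ii) we assume that $P$ is a trap and reach a contradiction.

(i) Let $A=\{a,\ldots,b\}$. Call a finite increasing sequence in $P$ a \emph{chain} if its successive differences are at most $|A|$. By (T1), $P$ misses $|A|$ consecutive integers. Since $P$ is periodic, there is a chain, from $u$ to $v$ say, for which $v-u$ is maximal.

Every integer $n\in[u-b,v-a]$ lies in $N$. As there are no pure moves, (T2) shows that $[n-b,n-a]$ contains at least two elements of $P$ for each such $n$. Hence $P\cap[u-2b,v-2a]$ is a chain. Its first element is at most $u-a-b-1$ and its last is at least $v-a-b+1$, contrary to maximality.

(ii) Let $s$ belong to every support. By (T2), $P-(a+s)\subset P$ for all $a\in A$. Being periodic, $P$ is then invariant under the group $d\Z$ generated by $A+s$. We have $d\mid2s$, and (T1) gives $d\nmid s$. Hence $d$ is even and $a\equiv-s\equiv d/2\pmod d$ for all $a\in A$. So all elements of $A/\gcd A$ are odd, a contradiction.

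Finally, let all lotteries have support $A$ and let the ending be standard. In view of (ii), we only need to prove divergence when $A/\gcd A$ consists of odd numbers. Passing to positions divisible by $\gcd A$, we may assume $\gcd A=1$. Put $w_n=(-1)^n(x_n-x_{n+1})$, so that $w_0=2$ and $w_n=0$ for $n<0$. For $n\ge1$, the difference $x_n-x_{n+1}$ lies between the minimum and the maximum of $v_n(\bpi)-v_{n+1}(\bpi)$ over $K$. Since all moves are odd, this gives
\[
w_n\ge\min_{\bpi\in K}\sum_i\pi_iw_{n-i}.
\]
By induction, $w_n\ge0$ for all $n$, and $w_n>0$ whenever $n$ is a sum of elements of $A$, hence for all large $n$. The same inequality shows that $\min_{j\in W_k}w_j$ is non-decreasing. So $w_n$ is eventually bounded away from zero, and $x_n$ has no limit.
\end{proof}

\subsection{Undecidability}

We use Minsky's theorem~\cite{Minsky} that it is undecidable whether a given two-counter machine halts when started with empty counters. The proofs of Lemmas~\ref{lem:net} and~\ref{lem:sim} below are technical and are given in the Appendix.

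\subsubsection{From a machine to a set of lotteries}

\begin{lemma}[Register lemma]\label{lem:net}
From a two-counter machine one can compute an integer $q\ge4$, an index $h\in R=\{2,\ldots,q-1\}$, a rational $\varepsilon>0$, and non-empty finite sets $F_r$, $r\in R$, of rational affine functions
\begin{equation}\label{eq:form}
f(u)=\beta-\sum_{j\in R}a_ju_j,\qquad a_j\ge0,\quad \Sigma:=\sum_{j\in R}a_j\ge1+|\beta|,
\end{equation}
with the following properties. No function in $F_r$ involves $u_{r-1}$. The sequence defined by $u^0=0$ and $u^t_r=\max_{f\in F_r}f(u^{t-1})$ satisfies $|u_r^t|\le1/4$. The time $T=\inf\{t:u_h^t\ne0\}$ is finite if and only if the machine halts, and in that case $T$ is even and $u_h^T=-\varepsilon$.
\end{lemma}

Put $Q=q+1$ and $m=2q+1$. For a rational $\lambda\in(0,1)$, let
\[
B=1-\lambda,\qquad \alpha=\frac{1-2\lambda}{2-\lambda},
\]
and for each function~\eqref{eq:form} let $a_0=(\Sigma+\beta-\lambda)/B\ge1$. Fix $\lambda\le\min\{1/100,\varepsilon/2\}$ so small that $\lambda(a_0+\Sigma)\le1/100$ for all these functions. Note that $0.49\le\alpha<1/2$. The set $K$ consists of the lotteries
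\begin{align*}
\bL_s&=(1-\lambda/2)\be_s+(\lambda/2)\be_{s+Q}\qquad(1\le s\le q-1),\\
\bL_q&=\tfrac13\be_q+\tfrac23\be_{q+Q},\\
\bJ&=(1-\lambda^2)\be_1+\lambda^2\be_2,\\
\bC&=\alpha\be_q+(1-\alpha)\be_{q-h},\\
\bG_{r,f}&=\bigl(1-\lambda(a_0+\Sigma)\bigr)\be_r+\lambda\sum_{j\in R\cup\{0\}}a_j\be_{q+r-j}\qquad(r\in R,\ f\in F_r).
\end{align*}
This set is finite and rational and has no pure moves, so $\eta<1$. Since functions in $F_r$ do not involve $u_{r-1}$, the number $Q$ cannot be drawn. As $m<2Q$, no multiple of $Q$ can be drawn. Also, $\bL_s$ always removes $s$ objects modulo $Q$. Hence \emph{every residue class modulo $Q$ is a trap}.

\subsubsection{Halting closes a trap}

Take the standard ending. Write $[t,r]$ for the position $1+tq+r$, and $x_{t,r}$ for $x_{[t,r]}$. The positions $[t,0],\ldots,[t,q-1]$ form \emph{block} $t$, and $[t,q]=[t+1,0]$.

\begin{lemma}[Simulation lemma]\label{lem:sim}
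For every integer $t$ with $0\le t\le T$:
\begin{enumerate}
\item[(a)] $x_{t,0}=-\lambda^t$ and $x_{t+1,0}=-\lambda^{t+1}-(1-\alpha)\lambda^tu_h^t$;
\item[(b)] $x_{t,1}\ge\frac23\lambda^t$; moreover, $x_{t,1}\le\lambda^t$ for odd $t$, and $x_{t,1}>2\lambda^{t-1}$ for even $t\ge2$;
\item[(c)] $x_{t,r}=\lambda^t(B+u_r^t)\ge\frac23\lambda^t$ for $r\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
If the machine does not halt, the only negative terms of $(x_n)$ are $x_{t,0}=-\lambda^t$. Then $x_n\to0$ by the first inequality in~\eqref{eq:mono}.

Suppose that it halts. Then $T\ge2$ is even, and
\[
x_{T+1,0}=\lambda^T\bigl((1-\alpha)\varepsilon-\lambda\bigr)>0.
\]
Let $k=[T+1,1]$. The window $W_k$ begins at $[T-1,1]$, and $x_j>0$ for all $j\in W_k$ other than $k$ and $k-Q=[T,0]$. A lottery different from $\bL_q$ removes at most $2q$ objects and never exactly $Q$, so its value at $k$ is negative. By Lemma~\ref{lem:sim}(b), also
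\[
v_k(\bL_q)=\tfrac23\lambda^{T-1}-\tfrac13x_{T,1}<0.
\]
Hence $x_k<0$, and the trap $k+Q\Z$ closes at $k$. By Lemma~\ref{lem:closed}, $p_n$ has no limit.

Thus $p_n\to1/2$ if and only if the machine does not halt.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
We begin with the standard simulation of a machine by saturated linear maps, cf.~\cite{SS,BBKT}. An instruction either increments a counter (one branch), or tests a counter and decrements it if it is non-zero (two branches). Each branch specifies the next state. We may assume that there is one halting state, different from the initial state, and we give it one branch that changes nothing.

Encode a configuration by the indicators of the states and by $z_i=2^{-c_i}$, where $c_1,c_2$ are the counters. Let $\sigma(y)=\min\{1,\max\{0,y\}\}$, applied coordinatewise. One step of the machine is a composition of three rational maps of the form $y\mapsto\sigma(Ey+b)$.
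\begin{enumerate}
\item Keep $z_1,z_2$ and compute, for each branch, the indicator $g$ that it is executed. Let $\chi$ be the indicator of its state. Then $g=\chi$ if the state has one branch. For a test of counter $i$, the zero branch has $g=\sigma(2z_i+\chi-2)$ and the other has $g=\sigma(2\chi-2z_i)$.
\item Keep the indicators $g$. For each branch and each $i$, compute $\sigma(\theta z_i+2g-2)=g\theta z_i$, where $\theta\in\{\frac12,1,2\}$ is the factor by which the branch multiplies $z_i$.
\item Obtain the new $z_i$ and the new state indicators as sums of these quantities.
\end{enumerate}

Along with each coordinate $y$, carry the coordinate $1-y$. The identities $1-\sigma(y)=\sigma(1-y)$ and $-y=(1-y)-1$ allow us to make all three matrices $E$ non-negative. Now split each map in two:
\[
w=\max\{-1,-Ey-b\},\qquad \sigma(Ey+b)=\max\{0,-w\}.
\]
A step of the machine becomes $\Phi_6\circ\cdots\circ\Phi_1$, where every coordinate of every $\Phi_i$ is a maximum of affine functions with non-positive linear coefficients.

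Let $Y_0^0$ encode the initial configuration, and let $Y_i^0=\Phi_i(Y_{i-1}^0)$ for $1\le i\le5$. For $t\ge1$ put
\[
Y_0^t=\Phi_6(Y_5^{t-1}),\qquad Y_i^t=\Phi_i(Y_{i-1}^{t-1})\quad(1\le i\le5).
\]
Then $Y_0^t$ encodes the configuration after $\lceil t/6\rceil$ steps. Add a coordinate $H$, where $H^0=0$ and $H^t$ is minus the indicator of the halting state in $Y_0^{t-1}$. If the machine never halts, $H$ stays zero. If it halts after $j$ steps, $H$ first becomes non-zero at the even time $6j-4$, when it equals $-1$.

The vectors $Y_0,Y_2,Y_4$ stay in unit cubes, so all coordinates are bounded by a computable constant. Subtract from every coordinate its initial value and multiply all of them by a small rational $\varepsilon>0$. This leaves the linear coefficients unchanged and gives $u^0=0$ and $|u^t_r|\le1/4$.

Number these coordinates $4,6,\ldots,q-2$, which defines $q$, and let $h$ be the number of $H$. For the remaining $r\in R$ put $F_r=\{-u_r\}$, so that $u_r^t=0$ for all $t$. Finally, subtract a large multiple of $u_2$ from every function in $F_4,F_6,\ldots,F_{q-2}$. This does not change the sequence $(u^t)$, and it ensures $\Sigma\ge1+|\beta|$. A function in $F_r$ involves only indices of the same parity as $r$, so it does not involve $u_{r-1}$.
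\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
We use induction on the position, starting from $x_{0,0}=x_1=-1$. All terms in negative blocks equal $1$. Consider $n=[t,i]$ with $0\le t\le T$ and $1\le i\le q$, and assume the assertions for all earlier positions. Put $\mu=\lambda^{\max\{t-1,0\}}$, so that $\lambda\mu\le\lambda^t\le\mu$. By the induction hypothesis, negative terms before $n$ occur only at the first positions of blocks, and
\begin{gather*}
x_{t,0}=-\lambda^t,\qquad x_{t-1,0}\ge-\mu,\qquad x_{t-2,q-1}\ge\mu,\\
x_{t,j}\ge\tfrac23\lambda^t\quad(1\le j<i),\qquad x_{t-1,j}\ge\tfrac23\mu\quad(1\le j<q).
\end{gather*}

Say that $\bL_r$ (for $r<q$) and $\bG_{r,f}$ have \emph{key} $r$, and that $\bJ$ has key $1$. A lottery with key $r$ gives probability at least $0.99$ to $r$, at most $\lambda/2$ to $r+Q$, and zero to larger numbers. We first show that
\begin{equation}\label{eq:wrong}
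v_n(\bpi)\le-\lambda^t/10\qquad\text{if $\bpi$ has key } r\ne i.
\end{equation}
If $r<i$, the key leads to $[t,i-r]$. Since $r+Q\le i+q$, no position before $[t-1,0]$ is reached, and $[t-1,0]$ is reached with probability at most $\lambda/2$. Thus
\[
v_n(\bpi)\le-0.66\lambda^t+0.01\lambda^t+\lambda\mu/2\le-0.15\lambda^t.
\]
If $r>i$, the key leads to $[t-1,q+i-r]$, where $2\le q+i-r<q$. Since $r+Q\le2q$, all outcomes lie after $[t-2,0]$. Thus $v_n(\bpi)\le-0.66\mu+0.01\mu$. This proves~\eqref{eq:wrong}.

If $i<q$, the lottery $\bC$ leads either to $[t-1,i]$ or to a later position, where the term is at least $-\lambda^t$. Hence
\begin{equation}\label{eq:clock}
v_n(\bC)\le-\tfrac23\alpha\mu+(1-\alpha)\lambda^t\le\lambda^t/2\qquad(i<q).
\end{equation}

\paragraph{Case 1: $i=1$.} We have $v_n(\bL_1)\le\lambda^t$. Since $0<x_{t-1,q-1}\le\frac54\mu$,
\[
v_n(\bJ)=(1-\lambda^2)\lambda^t-\lambda^2x_{t-1,q-1}\in\left[\tfrac23\lambda^t,\lambda^t\right].
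\]
By~\eqref{eq:wrong} and~\eqref{eq:clock}, the best value among lotteries other than $\bL_q$ lies in the same interval. The value of $\bL_q$ is $-\frac13x_{t-1,1}-\frac23x_{t-2,0}$. It is negative for $t\le1$. For $t\ge2$ it equals $\frac23\lambda^{t-2}-\frac13x_{t-1,1}$. By (b) for block $t-1$, this is negative if $t$ is odd, and is at least $\frac23\lambda^{t-2}-\frac13\lambda^{t-1}>2\lambda^{t-1}$ if $t$ is even. This proves (b).

\paragraph{Case 2: $i\in R$.} The lottery $\bL_q$ leads to $[t-1,i]$ or $[t-2,i-1]$, so its value is negative. If $t=0$, then $v_n(\bL_i)=B$ and $v_n(\bG_{i,f})=1-2\lambda(a_0+\Sigma)<B$. If $t\ge1$, then
\[
v_n(\bL_i)=(1-\lambda/2)\lambda^t-(\lambda/2)x_{t-2,q-1}\le\lambda^t/2,
\]
while the choice of $a_0$ gives
\[
v_n(\bG_{i,f})=\lambda^t\Bigl(1-\lambda(a_0+\Sigma)+a_0-\sum_{j\in R}a_j(B+u_j^{t-1})\Bigr)
=\lambda^t\bigl(B+f(u^{t-1})\bigr).
\]
For every $t$, the best value among lotteries with key $i$ is therefore $\lambda^t(B+u_i^t)\ge0.74\lambda^t$. Together with~\eqref{eq:wrong} and~\eqref{eq:clock}, this proves (c).

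\paragraph{Case 3: $i=q$.} Now~\eqref{eq:wrong} applies to every lottery that has a key, and
\[
v_n(\bL_q)=\tfrac13\lambda^t-\tfrac23x_{t-2,q-1}\le-\tfrac13\lambda^t.
\]
On the other hand, $\alpha-(1-\alpha)B=-\lambda$ and $u_h^t\le0$, so
\[
v_n(\bC)=\lambda^t\bigl(\alpha-(1-\alpha)(B+u_h^t)\bigr)=-\lambda^{t+1}-(1-\alpha)\lambda^tu_h^t\ge-\lambda^t/100.
\]
Thus $\bC$ is optimal, which gives the second formula in (a). If $t<T$, then $u_h^t=0$, and we also get the first formula in (a) for block $t+1$. This completes the induction.
\end{proof}

\end{document}
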